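\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Exact Maximal Safe Sets for a Strongly Convex Link and a Convex Obstacle under Torque and Speed Limits, and Hardness for Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control barrier functions (CBFs) for convex primitives certify some of the states from which a robot can avoid a collision, but they do not tell us which safe states are given up. This work determines the maximal safe set for one strongly convex link and one arbitrary compact convex obstacle. We assume a fully actuated robot that has a reserve of torque, is nonsingular near the obstacle, and obeys an explicit speed limit that does not involve the curvature of the obstacle. We prove that a collision can be avoided if and only if the link can be kept behind one fixed plane. When the joint acceleration is limited in Euclidean norm, the best maneuver for each plane is found by a contraction. Membership in the maximal safe set then reduces to a search over the plane normal, whatever the number of joints, and an always feasible safety filter keeps the entire set invariant. A finite-horizon version covers translating obstacles with any speed and sufficiently small acceleration. Finally, we show that strong convexity cannot be dropped. For a fixed four-joint robot, deciding safety takes polynomial time for an ellipsoidal link under the speed condition, but is NP-hard for a polytopic link and a single box at every speed limit.
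\end{abstract}

\section{Introduction}
\subsection{Motivation}
A robot with limited torque can be doomed long before it touches an obstacle. The states from which contact can still be avoided form the maximal safe set, or viability kernel \cite{aubin,fraichard}. Every valid CBF \cite{ames,xiao} certifies a subset of it. Computing the set itself usually means solving a Hamilton--Jacobi equation in twice as many variables as the robot has joints \cite{mitchell}.

Wei \emph{et al.} \cite{wei} brought CBFs for general convex primitives to the torque level. They proved that a minimal scaling factor between two primitives is smooth if one of their scaling functions has a positive definite Hessian, and they used this factor as a high-order CBF. Their work leaves three questions open. First, the guarantee assumes that the online program stays feasible, which torque limits can prevent. Second, the barrier is built from the current geometry, and nothing measures how much of the maximal safe set it loses. Third, polytope pairs are excluded, seemingly for a technical reason.

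We address these questions for one link and one obstacle. Along a general evasive motion, the plane that separates the two bodies turns with time. Our main result is that, if the link is strongly convex and the speed is moderate, this freedom is worth nothing: a fixed plane saves every state that can be saved. The reason is a comparison of orders. Suppose that the link moves parallel to a plane and is much closer to the plane than to the obstacle. A small tilt of the plane then gains clearance to first order, but costs stopping distance only to second order. A plane that works at the end of a maneuver can therefore be carried back to its start.

For a polytopic link the second-order estimate fails, and the problem becomes NP-hard. The curvature hypothesis of \cite{wei} thus marks a real boundary in the problem.

\subsection{Contributions}
Our results are the following.
\begin{itemize}
\item We prove that the maximal safe set is the union of the maximal safe sets of the half-spaces that contain the obstacle (Theorem~\ref{thm:duality}). This holds for nonlinear dynamics and any bounded torque set with a reserve. It requires a strongly convex link, a nonsingular Jacobian near the obstacle, and the speed condition \eqref{eq:speed}.
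\item When, in addition, the joint accelerations range over a Euclidean ball, we solve each half-space problem by a contraction with factor $1/4$ (Theorem~\ref{thm:formula}). We obtain an always feasible filter that keeps the whole maximal safe set invariant (Theorem~\ref{thm:filter}). Over a short horizon, we also treat translating obstacles with small acceleration (Proposition~\ref{prop:moving}).
\item For a fixed four-joint robot and a polytopic obstacle, we show that safety is decidable in polynomial time for an ellipsoidal link satisfying \eqref{eq:speed}. For a polytopic link it is NP-hard at every speed limit (Theorem~\ref{thm:complexity}).
\end{itemize}

Sections~\ref{sec:related}--\ref{sec:prelim} cover earlier work, notation, and the model. Section~\ref{sec:duality} proves the duality, Section~\ref{sec:compute} computes the safe set, and Section~\ref{sec:filter} builds the filter. Section~\ref{sec:complexity} treats complexity, and Section~\ref{sec:conclusion} discusses the limits of the results.

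\section{Related Work}\label{sec:related}
\subsection{Safe Sets under Input Limits}
Hamilton--Jacobi methods characterize maximal safe sets and yield barrier functions \cite{mitchell,choi}, at a grid cost that is exponential in the state dimension. Barrier theory \cite{dedona} gives necessary conditions on the trajectories that form the boundary of such a set. Backup CBFs \cite{backup,breeden} guarantee feasibility by simulating a chosen maneuver, and they certify the states that this maneuver saves. Constant accelerations are the maneuvers considered by acceleration obstacles \cite{gonon}, and they are known to be optimal for a friction-limited particle in particular road scenarios \cite{klomp,fors}. Our theorems identify a finite-dimensional family of maneuvers that loses no state for a rotating link with nonlinear kinematics.

\subsection{Collision Avoidance with Separating Planes}
Rotating supporting planes give CBFs for ellipsoids in \cite{funada}. Exact distance gradients for convex bodies are derived in \cite{gjk}, and a smooth signed distance between sets in \cite{nesdf}. These works concern the measure of separation and its derivatives.

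The closest work is that of Trende and \"Ogren \cite{trende}. For a planar double integrator, they attach the braking-distance barrier of \cite{borrmann} to every supporting line of the obstacle and optimize over the line. They prove recursive feasibility, and they observe that one line certifies a stopping trajectory whose convex hull misses the obstacle. Ramachandiran and Kalaimani \cite{elrh} solve a related per-step problem exactly for translating polygons. We take from \cite{trende} the idea of treating the plane as a decision variable. What we add is the converse, that the planes miss no safe state. To our knowledge this is new even for translation.

\subsection{Complexity of Motion Planning with Dynamics}
Planning is known to be hard among many moving obstacles \cite{reifsharir} and for curvature-constrained paths among many static ones \cite{kkp}. Approximation algorithms exist in fixed dimension when a clearance margin is allowed \cite{donald}. Like those hardness proofs, ours encodes choices by narrow gates. Here all the gates come from one convex link that rotates past one static box.

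\section{Notations}
The norm $\|\cdot\|$ is Euclidean, $\Ball$ is the closed unit ball of $\R^{n_q}$, and $\Sph$ is the unit sphere of the workspace $\R^{n_p}$, with $n_p\in\{2,3\}$. We write $\rho_+=\max(\rho,0)$ and $\rho_-=\max(-\rho,0)$. The support function of a compact convex set $K$ is $h_K(n)=\max_{p\in K}n^\top p$. Gradients of functions of $q$ are taken in $q$.

\section{Preliminaries}\label{sec:prelim}
Consider a fully actuated robot
\begin{equation}\label{eq:robot}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=u,\qquad u\in\mathcal U,
\end{equation}
with $q\in\R^{n_q}$, $v=\dot q$, and state $x=(q,v)$. The states that obey the speed limit $\bar v>0$ form the set $\cX=\{x\mid\|v\|\le\bar v\}$. Let $\cA(x)$ be the set of accelerations produced by torques in $\mathcal U$. A \emph{motion} is a curve $q(t)$, $t\ge0$, with Lipschitz velocity, such that $x(t)\in\cX$ and $\ddot q\in\cA(x(t))$ almost everywhere.

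\begin{assumption}\label{as:act}
There are constants $0<a\le\bar a$ such that $a\Ball\subset\cA(x)\subset\bar a\Ball$ for all $x\in\cX$.
\end{assumption}

The sets $\cA(x)$ need not be convex or depend continuously on $x$. Per-joint torque limits are allowed, provided they exceed the bias torques by a margin.

The link occupies $A(q)=o(q)+R(q)A_0$, where $A_0$ is compact and convex and $R(q)$ is a rotation. The obstacle $B$ is any nonempty compact convex set. For $n\in\R^{n_p}$, define the gap
\begin{equation}\label{eq:gap}
g_n(q)=\min_{p\in A(q)}n^\top p-h_B(n),
\end{equation}
which is concave and positively homogeneous in $n$. The function $d(q)=\max_{n\in\Sph}g_n(q)$ is the distance between the bodies when they are disjoint, and is nonpositive otherwise.

\begin{assumption}\label{as:link}
The maps $o$ and $R$ are $\mathcal C^2$ with bounded first and second derivatives. The link is \emph{strongly convex}, in the sense that $\nabla h_{A_0}$ exists and is Lipschitz on $\Sph$.
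\end{assumption}

Points and ellipsoids qualify. So does every compact primitive whose scaling function has a positive definite Hessian, as in \cite{wei}, because its Gauss map is a $\mathcal C^1$ diffeomorphism. If $R$ is constant, any convex link can be absorbed into $B$.

Under Assumption~\ref{as:link}, $\nabla g_n(q)=J^\top n$, where $J$ is the positional Jacobian of the body point $\nabla h_{A_0}(-R(q)^\top n)$. Hence there are constants $L>0$ and $\Lambda,\Lambda'\ge0$, independent of $B$, such that for all $n,n'\in\Sph$ and all $q,q'$,
\begin{equation}\label{eq:lip}
\begin{gathered}
\|\nabla g_n(q)\|\le L,\\
\|\nabla g_n(q)-\nabla g_{n'}(q')\|\le\Lambda\|q-q'\|+\Lambda'\|n-n'\|.
\end{gathered}
\end{equation}
Let $D=L\bar v^2/(2a)$, a bound on the braking distance of the link.

\begin{assumption}\label{as:speed}
There is $\sigma>0$ such that $\|\nabla g_n(q)\|\ge\sigma$ for all $n\in\Sph$ whenever $0<d(q)\le3D$, and
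\begin{equation}\label{eq:speed}
\Lambda\bar v^2\le a\sigma/5.
\end{equation}
\end{assumption}

The first condition excludes singular configurations near the obstacle. The second says that the actuators dominate the centripetal terms of the kinematics. It does not involve the size or curvature of $B$, and it is void for a translating robot, for which $\Lambda=0$.

\begin{definition}
The \emph{maximal safe set} $\cS$ consists of the states $x\in\cX$ from which some motion has $d(q(t))>0$ for all $t\ge0$. Taking suprema over the motions from $x$, we also define
\[
V(x)=\sup\inf_{t\ge0}d(q(t)),\qquad V_n(x)=\sup\inf_{t\ge0}g_n(q(t)).
\]
\end{definition}

Thus $\{V_n>0\}$ is the set of states from which the link can keep a positive distance from the half-space $\{p\mid n^\top p\le h_B(n)\}$. Clearly $V_n\le V$ and $V_n(x)\le g_n(q)$.

In the proofs of Sections~\ref{sec:duality} and \ref{sec:compute} and of Appendix~\ref{app:moving}, we rescale time, $q$, and workspace lengths so that
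\begin{equation}\label{eq:units}
a=\bar v=\sigma=1,\qquad\Lambda\le1/5.
\end{equation}

\section{Duality between Avoidance and Separation}\label{sec:duality}
Assumptions~\ref{as:act}--\ref{as:speed} hold throughout this section. The first lemma shows that the clearance lost in stopping before a plane is quadratic in the approach speed.

\begin{lemma}\label{lem:stop}
Let $x\in\cX$, $n\in\Sph$, $\rho=\nabla g_n(q)^\top v$, and $\Gamma=L\bar a+\Lambda\bar v^2$. Then:
\begin{enumerate}
\item[(i)] $V_n(x)\ge g_n(q)-D$;
\item[(ii)] $V_n(x)\ge g_n(q)-6\rho_-^2/(a\sigma)$ if $\|\nabla g_n(q)\|\ge4\sigma/5$;
\item[(iii)] $V_n(x)\le g_n(q)-\rho_-^2/(2\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), brake along a straight line in joint space and remain at rest. For (iii), the derivative of $g_n(q(t))$ is $\Gamma$-Lipschitz along every motion. Hence $g_n(q(t))\le g_n(q)+\rho t+\Gamma t^2/2$, and we take $t=\rho_-/\Gamma$.

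For (ii), let $e=\nabla g_n(q)/\|\nabla g_n(q)\|$ and $\alpha(t)=t-t^2/4$. On $[0,2]$, follow
\begin{equation}\label{eq:maneuver}
q(t)=q+\alpha v+\tfrac14\alpha^2e,
\end{equation}
and then remain at rest. Here $0\le\alpha\le\min(t,1)$ and $\dot\alpha^2=1-\alpha$. The velocity $(1-t/2)(v+\alpha e/2)$ starts at $v$, ends at $0$, and has norm at most $(1-t/2)(1+t/2)\le1$. The acceleration $-v/2+(1-3\alpha/2)e/2$ also has norm at most $1$. So \eqref{eq:maneuver} is a motion. Since $\|q(t)-q\|\le5\alpha/4$, \eqref{eq:lip} gives
\[
g_n(q(t))-g_n(q)\ge\alpha\rho+\Big(\frac15-\frac5{32}\Big)\alpha^2
\ge\alpha\rho+\frac{\alpha^2}{24}\ge-6\rho_-^2.\qedhere
\]
\end{proof}

The next lemma is the key step. A plane that can be defended can be replaced by one that can also be defended and has room to spare at the present time.

\begin{lemma}\label{lem:tilt}
Fix $0<c_1<\min(c_2,D)$. There is $\eta>0$ with the following property. If $x\in\cX$, $d(q)\ge c_2$, and $V_n(x)\ge c_1$ for some $n\in\Sph$, then some $n'\in\Sph$ satisfies
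\[
V_{n'}(x)\ge c_1,\qquad g_{n'}(q)\ge c_1+\eta.
\]
\end{lemma}
\begin{proof}
Let $K=\sqrt{2\Gamma}+4\Lambda'$. Choose $s\in(0,1/4]$ such that $s^2\le D$ and $(1+6K^2)s\le c_2-c_1$, and set $\eta=s^2$. Let $n_0\in\Sph$ attain $d(q)$.

If $g_n(q)\ge c_1+\eta$, take $n'=n$. If $d(q)>2D$, take $n'=n_0$ and use Lemma~\ref{lem:stop}(i). In the remaining case, $0<d(q)\le2D$ and
\[
c_1\le V_n(x)\le g_n(q)<c_1+s^2 .
\]
Lemma~\ref{lem:stop}(iii) then gives $(\nabla g_n(q)^\top v)_-\le s\sqrt{2\Gamma}$.

Set $m=(1-s)n+sn_0$ and $n'=m/\|m\|$. We have $1/2\le\|m\|\le1$ and $\|n'-n\|\le2\|m-n\|\le4s$. By concavity, $g_m(q)\ge(1-s)c_1+sc_2>0$. By homogeneity,
\[
g_{n'}(q)\ge g_m(q)\ge c_1+s(c_2-c_1)\ge c_1+\eta.
\]
By \eqref{eq:lip}, $(\nabla g_{n'}(q)^\top v)_-\le Ks$. Assumption~\ref{as:speed} and Lemma~\ref{lem:stop}(ii) now give
\[
V_{n'}(x)\ge c_1+s(c_2-c_1)-6K^2s^2\ge c_1.\qedhere
\]
\end{proof}

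\begin{theorem}\label{thm:duality}
Let Assumptions~\ref{as:act}--\ref{as:speed} hold, and let $x\in\cX$ and $0\le c<D$. Some motion from $x$ has $d(q(t))>c$ for all $t\ge0$ if and only if $V_n(x)>c$ for some $n\in\Sph$. In particular,
\begin{equation}\label{eq:union}
\cS=\bigcup_{n\in\Sph}\{x\in\cX\mid V_n(x)>0\},
\end{equation}
and $V(x)=\sup_{n\in\Sph}V_n(x)$ whenever $0<V(x)<D$.
\end{theorem}
\begin{proof}
Sufficiency follows from $g_n\le d$. For necessity, fix a motion with $d(t):=d(q(t))>c$ for all $t$.

We first show that $V_n(x(t_1))>c$ for some $t_1\ge0$ and $n\in\Sph$. Suppose not. Let $n(t)$ attain $d(t)$, and put $\rho(t)=\nabla g_{n(t)}(q(t))^\top v(t)$. Lemma~\ref{lem:stop}(i) gives $d(t)\le c+D<2D$. Hence Lemma~\ref{lem:stop}(ii) applies and gives
\[
\rho(t)\le-\sqrt{(d(t)-c)/6}.
\]
The function $d(\cdot)$ is Lipschitz. It lies above $g_{n(t)}(q(\cdot))$ and touches it at $t$, so $\dot d(t)=\rho(t)$ almost everywhere. Thus $\sqrt{d(t)-c}$ decreases at rate at least $1/(2\sqrt6)$ forever, which is impossible.

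Next, we go back from $t_1$ to $0$. Let $c_2=\min_{[0,t_1]}d(t)>c$, and choose
\[
c<c_1<\min\{c_2,\,D,\,V_n(x(t_1))\}.
\]
Take $\eta$ from Lemma~\ref{lem:tilt}. Suppose that at some $t\in(0,t_1]$, some normal $n$ has $V_n(x(t))\ge c_1$. By that lemma, we may assume that also $g_n(q(t))\ge c_1+\eta$. The gap changes at rate at most $L$, so $g_n\ge c_1$ along the motion on $[t',t]$, where $t'=(t-\eta/L)_+$. Following the motion on this interval and then continuing almost optimally for $V_n$ shows that $V_n(x(t'))\ge c_1$. After finitely many such steps, we obtain a normal with $V_n(x(0))\ge c_1>c$.

Taking $c=0$ gives \eqref{eq:union}. Letting $c\uparrow V(x)$ gives the last claim.
\end{proof}

\begin{remark}
Per-joint velocity limits are also covered. Replace the speed ball by a convex set that contains $v_0\Ball$ and lies in $\bar v\Ball$, and multiply the right side of \eqref{eq:speed} by $v_0/\bar v$. If the last term of \eqref{eq:maneuver} is multiplied by the same factor, the velocity is a convex combination of $v$ and a point of $v_0\Ball$. Only the constant in Lemma~\ref{lem:stop}(ii) changes, so Theorem~\ref{thm:duality} still holds.
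\end{remark}

\begin{remark}
Some speed condition is necessary. Let a revolute joint on a translating base swing a small ball around a small obstacle placed on the joint axis. Braking the joint is safe. At high speed, however, the ball completes a turn before the base can move appreciably, so no fixed plane separates it from the obstacle.
\end{remark}

\section{Computation of the Maximal Safe Set}\label{sec:compute}
From now on, $\cA(x)=a\Ball$. This is the computed-torque setting, in which the joint acceleration is commanded and the torque is recovered from \eqref{eq:robot}. A weighted norm, used for both speed and acceleration, is handled by a linear change of coordinates.

\subsection{Static Obstacles}
For $x\in\cX$, $n\in\Sph$, and $e\in\Ball$, define
\begin{equation}\label{eq:map}
\begin{gathered}
T(e)=\frac{(e^\top v)_-}{a},\qquad y(e)=q+T(e)v+\frac a2T(e)^2e,\\
\Phi_n(e)=\frac{\nabla g_n(y(e))}{\|\nabla g_n(y(e))\|}.
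\end{gathered}
\end{equation}
For a unit vector $e$, the point $y(e)$ is where the constant acceleration $ae$ has cancelled the velocity against $e$.

\begin{theorem}\label{thm:formula}
Let $\cA(x)=a\Ball$, and let Assumptions~\ref{as:link} and \ref{as:speed} hold. At every $x\in\cX$ with $\|\nabla g_n(q)\|\ge\sigma$, the map $\Phi_n$ is a contraction of $\Ball$ with factor $1/4$. Let $e_n$ be its fixed point, $T_n=T(e_n)$, and $y_n=y(e_n)$. Then
\begin{equation}\label{eq:formula}
V_n(x)=g_n(y_n)=\max_{e\in\Ball}\ \min_{0\le T\le\bar v/a}g_n\Big(q+Tv+\frac a2T^2e\Big).
\end{equation}
An optimal motion applies the constant acceleration $ae_n$ for time $T_n$ and then stops by the maneuver \eqref{eq:maneuver}. On the set of such states, $V_n$ is continuously differentiable, with
\begin{equation}\label{eq:grad}
\nabla_qV_n=\nabla g_n(y_n),\qquad\nabla_vV_n=T_n\nabla g_n(y_n).
\end{equation}
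\end{theorem}
\begin{proof}
Where $e^\top v<0$, the Jacobian of $y(e)$ is $-(v+Te)v^\top+T^2I/2$, and
\begin{equation}\label{eq:slow}
\|v+Te\|^2=\|v\|^2-2T^2+T^2\|e\|^2\le1-T^2 .
\end{equation}
Its norm is therefore at most $\sqrt{1-T^2}+T^2/2\le1$. Elsewhere $y(e)=q$. So $y$ is $1$-Lipschitz on $\Ball$, and $\|y(e)-q\|\le1$. It follows that $\|\nabla g_n(y(e))\|\ge4/5$. Normalization is $5/4$-Lipschitz on vectors of norm at least $4/5$, so $\Phi_n$ is $1/4$-Lipschitz.

Write $F_x(T,e)=g_n(q+Tv+T^2e/2)$ and $\nabla g_n(y_n)=\lambda e_n$, where $\lambda\ge4/5$. We show that $(T_n,e_n)$ is a saddle point of $F_x$ on $[0,1]\times\Ball$. For $e\in\Ball$, we have $e_n^\top(e-e_n)\le-\|e-e_n\|^2/2$. Hence
\begin{equation}\label{eq:saddle1}
F_x(T_n,e)-g_n(y_n)\le\Big(-\frac{\lambda T_n^2}4+\frac{T_n^4}{40}\Big)\|e-e_n\|^2\le0.
\end{equation}
Next, let $v_n=v+T_ne_n$. By \eqref{eq:slow}, $\|v_n\|\le1$. Also $e_n^\top v_n\ge0$, with equality if $T_n>0$. For $T\in[0,1]$ and $s=T-T_n$, this gives $s\,e_n^\top v_n\ge0$. The displacement from $y_n$ is $sv_n+s^2e_n/2$, of norm at most $3|s|/2$. Therefore
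\begin{equation}\label{eq:saddle2}
F_x(T,e_n)-g_n(y_n)\ge\Big(\frac\lambda2-\frac9{40}\Big)s^2\ge0 .
\end{equation}
This proves the second equality in \eqref{eq:formula}.

Every motion has $q(T_n)=q+T_nv+T_n^2e/2$ for some $e\in\Ball$, so \eqref{eq:saddle1} gives $V_n(x)\le g_n(y_n)$. Conversely, the constant acceleration $e_n$ moves the velocity along the segment from $v$ to $v_n$, which respects the speed limit. By \eqref{eq:saddle2}, it keeps $g_n\ge g_n(y_n)$. At $(y_n,v_n)$, Lemma~\ref{lem:stop}(ii) applies with $\rho\ge0$, so the robot stops without further loss.

Finally, the fixed point of a uniform contraction depends continuously on $x$. If $(T',e')$ is the saddle point at $x'$, then
\begin{align*}
F_{x'}(T',e_n)-F_x(T',e_n)&\le V_n(x')-V_n(x)\\
&\le F_{x'}(T_n,e')-F_x(T_n,e').
\end{align*}
Both bounds equal $\nabla_xF_x(T_n,e_n)^\top(x'-x)+o(\|x'-x\|)$, which proves \eqref{eq:grad}.
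\end{proof}

Theorems~\ref{thm:duality} and \ref{thm:formula} describe $\cS$ completely. States with $d(q)\le0$ are unsafe, and states with $d(q)>D$ are safe. In between,
\begin{equation}\label{eq:test}
x\in\cS\iff\max_{n\in\Sph}g_n(y_n)>0 .
\end{equation}
The iteration \eqref{eq:map} does not involve $B$, which enters only through the term $h_B(n)$. By \eqref{eq:formula}, $V_n(x)$ is Lipschitz in $n$. In three dimensions, a grid on $\Sph$ therefore gives the maximum to accuracy $\epsilon$ with $O(\epsilon^{-2}\log(1/\epsilon))$ evaluations of the kinematics and its Jacobian. The exponent does not depend on the number of joints.

\subsection{Moving Obstacles}
The same argument applies to a passing obstacle, such as a thrown object, whose trajectory is known. There is no restriction on its speed.

\begin{proposition}\label{prop:moving}
Let $\cA(x)=a\Ball$, and let Assumption~\ref{as:link} and \eqref{eq:speed} hold. Let the obstacle be $B+b(t)$ for $t\in[0,H]$, where $b$ is $\mathcal C^2$ and $\|\ddot b\|<a\sigma/2$. Suppose that the initial state satisfies $\|v\|+aH\le\bar v$ and $\|\nabla g_n(q)\|\ge\sigma$ for all $n\in\Sph$. Then some motion avoids the obstacle on $[0,H]$ if and only if there are unit vectors $n$ and $e$ such that
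\[
g_n\Big(q+tv+\frac a2t^2e\Big)>n^\top b(t)\quad\text{for all }t\in[0,H].
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:moving}.
\end{proof}

\section{A Safety Filter for the Maximal Safe Set}\label{sec:filter}
We return to a static obstacle. Each $V_n$ has relative degree one where $T_n>0$, and it already accounts for the input limit. Given a continuous nominal acceleration $w_{\rm nom}(t,x)$ and a gain $\gamma>0$, consider the convex program
\begin{equation}\label{eq:filter}
\begin{aligned}
\pi_n(t,x)=\argmin_{\|w\|\le a}\ &\|w-w_{\rm nom}(t,x)\|^2\\
\text{s.t. }\ &v^\top w\le\gamma(\bar v^2-\|v\|^2),\\
&\nabla g_n(y_n)^\top(v+T_nw)\ge-\gamma V_n(x).
\end{aligned}
\end{equation}
The plane is updated at times $t_k=k\Delta$, where $0<\Delta\le\bar v/(2a)$. If $d(q(t_k))\le2D$, choose any $n$ with $V_n(x(t_k))>0$ and apply $\ddot q=\pi_n(t,x)$ until $t_{k+1}$. Otherwise, use \eqref{eq:filter} without its last constraint until $t_{k+1}$.

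\begin{theorem}\label{thm:filter}
Let $\cA(x)=a\Ball$, and let Assumptions~\ref{as:link} and \ref{as:speed} hold. From every $x(0)\in\cS$, a valid plane exists whenever one is required, the program is strictly feasible, and its solution is continuous between updates. Closed-loop solutions exist for all time, and all of them remain in $\cS$. From any other state of $\cX$, no controller that obeys the limits avoids contact.
\end{theorem}
\begin{proof}
Suppose $x(t_k)\in\cS$. During one period, $d$ changes by at most $L\bar v\Delta\le D$. If $d(q(t_k))>2D$, then $d>D$ throughout, and the state stays in $\cS$ by Lemma~\ref{lem:stop}(i). Otherwise, Theorem~\ref{thm:duality} supplies $n$. As long as $V_n>0$ during the period, we have $0<d\le3D$, so Theorem~\ref{thm:formula} applies. By \eqref{eq:grad}, the left side of the last constraint is
\begin{equation}\label{eq:Vdot}
\dot V_n=\|\nabla g_n(y_n)\|\big[(e_n^\top v)_++T_n(e_n^\top w-a)\big].
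\end{equation}

Let $\epsilon>0$ be small. If $T_n>0$, then $e_n^\top v<0$, and $w=(a-\epsilon)e_n$ satisfies all constraints strictly. If $T_n=0$, or if the last constraint is absent, then $w=-\epsilon v$ does. The data are continuous, so strict feasibility makes the feasible set a continuous compact-valued map. The minimizer is unique, hence continuous by Berge's maximum theorem.

Extend the feedback outside $\cX$ by projecting $v$ onto the speed ball. Peano's theorem gives local solutions. The speed constraint keeps them in $\cX$, and the last constraint gives
\[
V_n(x(t))\ge e^{-\gamma(t-t_k)}V_n(x(t_k))>0 .
\]
So every solution extends to $t_{k+1}$ and stays in $\cS$. Induction on $k$ proves invariance. The last claim is the definition of $\cS$.
\end{proof}

A global search over $n$ is needed at most once, at the start. Afterwards, the previous plane is valid if there was one, and the closest-point plane is valid otherwise. Later searches affect only how much the filter intervenes.

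\begin{example}
Let a point move in the plane, and let $B$ be the disk of radius $r$ about the origin. Then
\[
V_n(x)=n^\top q-r-(n^\top v)_-^2/(2a),
\]
which is the barrier of \cite{trende}. Take $q=(-\ell,0)$, $v=(\bar v,0)$, and $r<\bar v^2/(2a)$. Maximizing over $n$ shows that the state is safe exactly when $\ell>\bar v\sqrt{2r/a}$. The closest-point plane requires $\ell>r+\bar v^2/(2a)$. The ratio of these distances is unbounded as $\bar v$ grows.

The discrete choice of plane is essential here. Suppose $\bar v\sqrt{2r/a}<\ell<\bar v^2/(2a)$. Every state with $q=(-\ell,z)$ and $v=(\bar v,0)$ is safe. Every motion from such a state crosses the vertical axis transversally before time $\bar v/a$, within distance $\bar v^2/(2a)$ of height $z$. Under a locally Lipschitz state feedback, the crossing height is continuous in $z$, so it vanishes for some $z$. Hence no such feedback keeps $\cS$ invariant. This is an instance of Buridan's principle \cite{lamport}.
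\end{example}

\section{Ellipsoids versus Polytopes}\label{sec:complexity}
Fix a robot with three prismatic joints and one revolute joint. Its configuration is $q=(p,\phi)\in\R^3\times\R$, with $o(q)=p$ and
\[
R(q)=\frac1{4+\phi^2}\begin{bmatrix}4-\phi^2&0&4\phi\\0&4+\phi^2&0\\-4\phi&0&4-\phi^2\end{bmatrix}.
\]
This rational parametrization of the rotation lets us use the usual bit model of computation. Let $\cA(x)=\Ball$, and fix a rational speed limit $\bar v>0$. An instance consists of a link $A_0$, a polytope $B$, and a state $x$, all with rational data. Polytopes are given by their vertices.

\begin{theorem}\label{thm:complexity}
For this robot, the following hold.
\begin{enumerate}
\item[(a)] For ellipsoidal links with $\Lambda\bar v^2\le1/5$, deciding whether $x\in\cS$ takes polynomial time.
\item[(b)] For polytopic links, deciding whether $x\in\cS$ is NP-hard for every fixed $\bar v>0$, even if $B$ is a box. Moreover, \eqref{eq:union} fails for some such links at every $\bar v$.
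\end{enumerate}
\end{theorem}
\begin{proof}
The gradient of $g_n$ in $p$ is $n$, so we may take $\sigma=1$ at every configuration. By Theorems~\ref{thm:duality} and \ref{thm:formula}, $x\in\cS$ if and only if there are $n\in\Sph$ and $e\in\Ball$ such that, for all $T\in[0,\bar v]$, all $z\in A_0$, and every vertex $b_i$ of $B$,
\[
n^\top\big(o(y)+R(y)z-b_i\big)>0,\qquad y=q+Tv+T^2e/2 .
\]
After clearing the positive denominator, this is a sentence in eleven real variables whose polynomials have bounded degree. Sentences with a fixed number of variables and bounded degree are decidable in time polynomial in the number of polynomials and the bit length of their coefficients \cite{renegar}. This proves (a). Part (b) is proved in Appendix~\ref{app:hard}.
\end{proof}

The link built in Appendix~\ref{app:hard} is a thin polytope whose edges dip past the top of the box one after another as it rotates. The robot must weave between them, and its choices of side encode a solution of \textsc{Partition}. The construction uses exponentially small margins, so it does not rule out approximation.

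\section{Discussion and Conclusion}\label{sec:conclusion}
For a strongly convex link and a convex obstacle, under Assumptions~\ref{as:act}--\ref{as:speed}, avoiding the obstacle is no easier than avoiding one of the half-spaces that contain it. With a Euclidean acceleration limit, this turns the maximal safe set into the solution of a small optimization problem and gives a filter that loses none of it. Unless $\mathrm P=\mathrm{NP}$, no exact polynomial-time test exists for polytope pairs, even at low speed.

Exactness is proved for one pair of bodies and without joint position limits. With several pairs, the intersection of the individual sets contains the maximal safe set but need not be invariant. For general torque sets, Theorem~\ref{thm:duality} reduces the problem to half-spaces, but we solve the half-space problem only for a ball of accelerations. The constant in \eqref{eq:speed} has not been optimized, and we make no claim about reaching a goal.

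\appendix
\subsection{Proof of Proposition~\ref{prop:moving}}\label{app:moving}
Sufficiency is immediate. For necessity, use the units \eqref{eq:units}. Since $\|v\|+H\le1$, the speed limit is automatic on $[0,H]$, and all motions stay in the ball $Y=\{y\mid\|y-q\|\le1/2\}$. Along a motion, put $G_n(t)=g_n(q(t))-n^\top b(t)$. For a state $x'$ reachable at time $t$, let $V_n(t,x')$ be the supremum of $\min_{[t,H]}G_n$ over its continuations.

For $y\in Y$, let $e(y)=\nabla g_n(y)/\|\nabla g_n(y)\|$. We have $\|\nabla g_n(y)\|\ge9/10$, so $\nabla g_n(y')^\top e(y)\ge7/10$ for all $y'\in Y$. While the acceleration equals $e(y)$, it follows that almost everywhere
\begin{equation}\label{eq:convexG}
\ddot G_n\ge\tfrac7{10}-\tfrac15-\max\|\ddot b\|=:\mu>0 .
\end{equation}
Hence $V_n\ge G_n-(\dot G_n)_-^2/(2\mu)$ at every reachable state.

Fix a collision-free motion. The closest-point plane at time $H$ still separates the bodies on some interval $[t_1,H]$ with $t_1<H$. For this plane, $V_n(t_1,x(t_1))>0$. Choose $\Gamma$ larger than both $|\ddot G_n|$ and $|\dot G_n|/(H-t_1)$ for all motions and all unit normals. The proof of Lemma~\ref{lem:stop}(iii) then gives $V_n\le G_n-(\dot G_n)_-^2/(2\Gamma)$ for $t\le t_1$.

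Also, $G_n$ is concave and positively homogeneous in $n$, and $\dot G_n$ is bounded and Lipschitz on $\Sph$. These facts and the two quadratic bounds are all that the tilt in Lemma~\ref{lem:tilt} uses. The case $d>2D$ is not needed, because the lower bound now holds everywhere. The backward induction of Theorem~\ref{thm:duality} therefore gives a normal $n$ with $V_n(0,x)>0$.

For $y\in Y$, let $T(y)$ minimize $G_n$ on $[0,H]$ along the motion with constant acceleration $e(y)$. By \eqref{eq:convexG}, the minimizer is unique, hence continuous in $y$. The map
\[
y\mapsto q+T(y)v+T(y)^2e(y)/2
\]
sends $Y$ into itself, so it has a fixed point $y^\star$ by Brouwer's theorem. Put $T^\star=T(y^\star)$. The calculation \eqref{eq:saddle1} shows that every motion has $G_n(T^\star)\le g_n(y^\star)-n^\top b(T^\star)$. The right side is the minimum of $G_n$ under the constant acceleration $e(y^\star)$. That motion therefore attains $V_n(0,x)>0$. \qed

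\subsection{Proof of Theorem~\ref{thm:complexity}(b)}\label{app:hard}
We reduce from \textsc{Partition}, which is NP-complete \cite{garey}. Given positive integers $\kappa_1,\dots,\kappa_N$, it asks for signs $s_k=\pm1$ with $\sum_ks_k\kappa_k=0$. Let $S=\sum_k\kappa_k$.

In this proof, $O(\cdot)$ hides a factor bounded by a polynomial in $S$ whose coefficients depend only on $\bar v$. Set
\[
\delta=(C_0S)^{-C_0},\qquad\varepsilon=\delta^9,\qquad\tau=\varepsilon^3,
\]
where the integer $C_0$ depends only on $\bar v$ and is large enough for the finitely many estimates below. These numbers have polynomial bit length.

\emph{1) A scalar problem.}
Let $T_0=3N+3$ and $T_\pm=T_0\pm1$. For a function $f$, define
\[
E(f)=\int_0^{3N}(T_0-t)f^2\,dt,\qquad P(f)=\int_0^{3N}f^2\,dt .
\]
Call $[3k-3,3k]$ block $k$. Let $\omega_k=T_0-3k+3/2\ge9/2$ be the weight at its center, and let $\lambda_k=\kappa_k/(ST_0)$. For $s\in\R^N$, let $f_s$ vanish after time $3N$ and take the values
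\[
s_k-\lambda_k(\omega_k-1),\qquad-2s_k,\qquad s_k+\lambda_k(\omega_k+1)
\]
on the three unit intervals of block $k$. For $s\in\{\pm1\}^N$, block $k$ contributes
\[
6\omega_k+2\lambda_k^2\omega_k(\omega_k^2-1)\le8\omega_k
\]
to $E(f_s)$, and $6+4s_k\lambda_k+2\lambda_k^2(\omega_k^2+1)$ to $P(f_s)$. Thus
\begin{equation}\label{eq:costs}
E(f_s)=E_0,\qquad P(f_s)=P_0+4\sum_ks_k\lambda_k,
\end{equation}
with rational $E_0$ and $P_0$ that do not depend on the signs.

Let $y_s$ solve $\ddot y_s=f_s$ with zero initial data, and let $y_0$ correspond to $s=0$. Put $\psi=y_{(1,\dots,1)}-y_0$. At an integer $j\in[0,3N]$, the pair $(\psi,\dot\psi)$ equals $(0,0)$, $(1/2,1)$, or $(1/2,-1)$ according as $j\equiv0$, $1$, or $2\pmod3$. Hence $y_s=y_0+s_k\psi$ on block $k$, and $\psi=0$ after time $3N$.

\begin{lemma}\label{lem:scalar}
Let $\ddot y=f\in L^2[0,3N]$, with zero initial data. Suppose that for both signs,
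\begin{equation}\label{eq:budget}
E(f)\pm P(f)\le E_0\pm P_0+O(\sqrt\delta).
\end{equation}
Suppose also that at each integer $j\in[1,3N]$, the pair $(y-y_0,\dot y-\dot y_0)$ is within $O(\sqrt\delta)$ of $\varsigma_j(\psi,\dot\psi)$ for some sign $\varsigma_j$. Then the \textsc{Partition} instance has a solution.
\end{lemma}
\begin{proof}
On a unit interval, the values of $(y,\dot y)$ at the two ends determine $\int f$ and $\int tf$, and prescribing these moments fixes the final values given the initial ones. By adding to $f$ an affine function of size $O(\sqrt\delta)$ on each unit interval, we can make the conditions at the integers exact. Since \eqref{eq:budget} gives $P(f)=O(1)$, the bounds \eqref{eq:budget} persist. They say that
\begin{equation}\label{eq:budget2}
E(f)+|P(f)-P_0|\le E_0+O(\sqrt\delta).
\end{equation}

Suppose that the two interior signs of block $k$ agree, with common value $s_k$. On each unit interval of the block, $f_s$ is constant and $f-f_s$ is orthogonal to affine functions. The block's contribution to $E(f)$ is then its contribution to $E_0$ plus its contribution to $E(f-f_s)$.

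Suppose instead that they disagree. On the middle interval, shifted to $[0,1]$, we have $f_0=0$, $\int f=0$, and $|\int(1/2-t)f|=2$. The Cauchy--Schwarz inequality gives $\int f^2\ge48$. The block then contributes at least $48(\omega_k-1/2)\ge8\omega_k+1$ to $E(f)$.

By \eqref{eq:budget2}, the signs must agree in every block. So $E(f)=E_0+E(f-f_s)$ for some $s\in\{\pm1\}^N$. Both $E(f-f_s)$ and $|P(f)-P_0|$ are therefore $O(\sqrt\delta)$, and $|P(f_s)-P_0|=O(\delta^{1/4})$. By \eqref{eq:costs}, the integer $\sum_ks_k\kappa_k$ is $O(\delta^{1/4})$, so it is zero.
\end{proof}

\emph{2) The two bodies.}
A \emph{pin} is a triple $(t_i,I_i,\zeta_i)$ consisting of a time, a closed interval, and a height. Let $Y=T_+^2/\varepsilon$. There are two kinds of pins.
\begin{itemize}
\item \emph{Gate pins.} For each $\hat t\in\{j,j+\delta\mid j=1,\dots,3N\}$, remove from $[-Y,Y]$ the open intervals of radius $\delta^2$ about $y_0(\hat t)\pm\psi(\hat t)$. Two or three closed intervals remain. Give them distinct times from $\{\hat t,\hat t+\delta^3,\hat t+2\delta^3\}$ and the height $-\varepsilon^2$.
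\item \emph{Budget pins.} These two pins have times $T_\pm$, the interval $[-Y,Y]$, and heights $\zeta_\pm=\varepsilon^2(E_0\pm P_0+\delta)/2$.
\end{itemize}
The pin times differ by at least $\delta^3$. With $\nu=\bar v/2$, let $A_0$ be the convex hull of the segments
\[
\{\tau t_i/\nu\}\times(-\tau^2\varepsilon I_i)\times\{\tau^2(t_i^2/2+\zeta_i)\}.
\]
Let $B=[-1,1]\times[-\tau^3,\tau^3]\times[-1,0]$, and start from $q=0$ and $v=(0,0,0,\nu)$. The link has $O(N)$ vertices, and the instance is computable in polynomial time.

Consider any motion at physical time $\tau t$, for $0\le t\le T_++1$. Write
\[
p_2=\tau^2\varepsilon y(t),\qquad p_3=\tau^2\big(t^2/2-Z(t)\big),\qquad f=\ddot y,
\]
where derivatives of $y$ and $Z$ are in $t$. Both functions have zero initial data. The acceleration limit gives $\varepsilon^2f^2+(1-\ddot Z)^2\le1$. Consequently,
\begin{equation}\label{eq:deficit}
|\varepsilon y|\le t^2/2,\qquad\varepsilon^2f^2/2\le\ddot Z\le2 .
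\end{equation}
Moreover, $\phi=\nu\tau t+O(\tau^2)$. The segment of pin $i$ therefore has first coordinate $O(\tau)$, second coordinates $\tau^2\varepsilon(y(t)-I_i)$, and third coordinate $\tau^2H_i(t)$, where
\begin{equation}\label{eq:height}
H_i(t)=(t-t_i)^2/2+\zeta_i-Z(t)+O(\tau).
\end{equation}

\emph{3) A safe motion gives a partition.}
Suppose the motion avoids $B$. If $y(t_i)\in I_i$, the segment of pin $i$ has a point with second coordinate zero at time $t_i$, so $H_i(t_i)$ must be positive.

By \eqref{eq:deficit}, this applies to both budget pins, and gives $Z(T_\pm)\le\zeta_\pm+O(\tau)$. Hence
\[
\int_0^{T_\pm}(T_\pm-t)f^2\,dt\le E_0\pm P_0+O(\delta).
\]
This implies \eqref{eq:budget}. It also bounds $f$ in $L^2[0,3N+1]$, so on that interval $\dot y=O(1)$ and $|\dot y(t)-\dot y(t')|=O(|t-t'|^{1/2})$.

For a gate pin, $H_i(t_i)\le-\varepsilon^2+O(\tau)<0$, so $y(t_i)\notin I_i$. Since $y(t_i)-y(\hat t)=O(\delta^3)$, the value $y(\hat t)-y_0(\hat t)$ is within $O(\delta^2)$ of $\pm\psi(\hat t)$ at every gate time $\hat t$.

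If $j\not\equiv0\pmod3$, then $\psi(j)=1/2$, and the bound on $\dot y$ forces the same sign at $j$ and $j+\delta$. If $j\equiv0$, then $\psi=O(\delta^2)$ at both times, and the sign is immaterial. The difference quotient over $[j,j+\delta]$ now gives $\dot y(j)-\dot y_0(j)$ to within $O(\sqrt\delta)$ of $\pm\dot\psi(j)$, with that same sign. Lemma~\ref{lem:scalar} yields a partition.

\emph{4) A partition gives a safe motion.}
Let $s$ be a solution. Apply the physical acceleration
\[
\ddot q=\big(0,\ \varepsilon f_s,\ \sqrt{1-\varepsilon^2f_s^2},\ 0\big),
\]
with $f_s$ evaluated at the scaled time. Then $y=y_s$, and both $Z$ and $\dot Z$ are $O(\varepsilon^2)$ for $t\le T_++1$. By \eqref{eq:costs},
\[
Z(T_\pm)=\zeta_\pm-\varepsilon^2\delta/2+O(\varepsilon^4).
\]
Since $(t-T_\pm)^2/2-O(\varepsilon^2)|t-T_\pm|\ge-O(\varepsilon^4)$, \eqref{eq:height} shows that the budget pins always have positive height.

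Suppose that at some $t\le T_++1$, a point of the link has nonpositive third coordinate. It is a convex combination of points of the pin segments. Some gate pin $i$ then has $H_i(t)\le0$, so $|t-t_i|=O(\varepsilon)$. Every other pin has $H_j(t)\ge\delta^6/9$, while $H_i(t)\ge-O(\varepsilon^2)$. The other pins therefore carry total weight $O(\varepsilon^2/\delta^6)=O(\delta^{12})$.

At this time, $y_s(t)$ is at distance at least $\delta^2/2$ from $I_i$. In units of $\tau^2$, the second coordinate on pin $i$ has absolute value at least $\varepsilon\delta^2/2=\delta^{11}/2$, and on every pin it is $O(1)$. So the second coordinate of our point, in these units, has absolute value at least
\[
\delta^{11}/2-O(\delta^{12})>\tau .
\]
The point is therefore not in $B$.

At $t=T_++1$, every vertex has positive height and positive vertical velocity $\tau(t-t_i+O(\varepsilon^2))$. Continue with $\ddot q=(0,0,1,0)$ until physical time $\tau^{1/3}$. Each vertex has vertical acceleration $1-O(\tau)>0$, so the link stays above $B$. At that time, $p_3\ge\tau^{2/3}/4$, whereas $A_0$ lies within $O(\tau)$ of the body origin. Brake along a straight line in joint space, during which $p_3$ increases, and remain at rest. The speed never exceeds $\nu+\tau^{1/3}\le\bar v$. Hence $x\in\cS$, and the reduction is complete.

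\emph{5) No fixed plane works.}
Consider the two outer pins of any gate. Along every motion, each has negative height at its own time. The endpoint corresponding to $-Y$ then has positive second coordinate, and the endpoint corresponding to $Y$ has negative second coordinate. The segment joining these two positions meets $B$. So $V_n(x)\le0$ for every $n$, and any solvable \textsc{Partition} instance gives a counterexample to \eqref{eq:union}. \qed

\end{document}
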